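# Trapping the parameters of a differential equation under every time measure via Pearson's moment equations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a differential equation is fitted to one observed component, the errors at different times can be aggregated by an arbitrary probability measure. Fekete, Molnár and Simon suggested varying this measure when gradient descent gets stuck. We establish a limit to this remedy. For the Lotka–Volterra system with an observed prey and $n$ hidden predators, we construct an open set of true parameters and $n!\,e^{\Theta(n)}$ disjoint regions of wrong parameters. Each region contains a local minimum for every measure and every monotone error function, although the data are exact and the model is generically identifiable. The count is optimal up to a factor exponential in $n$, and the regions persist however much the observation window is shortened. The construction rests on showing that Pearson's moment equations for Gaussian mixtures can have factorially many statistically meaningful solutions.

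## 1. Introduction

The adjoint equation makes it possible to train a differential equation in the same way as a neural network [2]. Fekete, Molnár and Simon [1] extended it to losses built from a pointwise error function and a probability measure on the time axis. Their experiments, which include fitting the Lotka–Volterra equations to prey data, start near the true parameter. They report that distant starts can get stuck, and that drawing a new random measure at each step helped. A related practice is to begin with short time windows, since long ones tend to make the loss rough [3, 4, 5, 6]. We ask how many spurious minima can survive every choice of measure.

Consider the system with $n\ge1$ predators
$$
\dot u=u\Big(a-\sum_{i=1}^n v_i\Big),\qquad \dot v_i=v_i(d_iu-c_i),\qquad u(0)=u_0,\quad v_i(0)=q_i. \tag{1}
$$
The unknown is $\xi=(u_0,a,q,c,d)\in\Omega=(0,\infty)^m$, where $m=3n+2$. To exclude relabelling of the predators, we use the search space
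$$\mathcal S=\{\xi\in\Omega: d_1<\dots<d_n\}.$$
For $n=1$ this is the model of [1] without its two redundant parameters: the initial time is zero, and the predation coefficient is absorbed into $v_1$. The prey component $u(\tau,\xi)$ exists for all $\tau\ge0$ and is analytic.

The data are $y=u(\cdot,\xi^*)$ on $[0,T]$, and the residual is $r(\tau,\xi)=u(\tau,\xi)-y(\tau)$. We call $\xi$ an *exact fit* if $r(\cdot,\xi)\equiv0$. An *admissible loss* has the form
$$
\mathcal L(\xi)=\int_{[0,T]}h(\tau,r(\tau,\xi))\,d\sigma(\tau).
$$
Here $\sigma$ is a probability measure. The function $h(\tau,r)\ge 0$ is continuous, vanishes exactly for $r=0$, and is nonincreasing in $r\le0$ and nondecreasing in $r\ge0$. We write $\mathcal L_\sigma$ when $h=r^2$.

A nonempty compact set $K\subset\mathcal S$ containing no exact fit is a *trap* if
$$
\min_K\mathcal L_\sigma\le\tfrac14\min_{\partial K}\mathcal L_\sigma\qquad\text{for every }\sigma. \tag{2}
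$$
It is a *strong trap* if, in addition, every admissible loss attains its minimum over $K$ at an interior point. The same set must therefore work for all losses, including those tailored to the data.

Section 2 gives a general criterion for strong traps. Section 3 treats one predator, and Section 4 proves the bounds for any number of predators. Section 5 considers iterations that change the measure at every step, and Section 6 discusses the scope of the results.

Studying parameters through the Taylor coefficients of the output goes back to Pohjanpalo [7]. Petrica and Popescu [8] use these coefficients to obtain local identifiability and conditioning on short windows. That best approximation on a shrinking interval tends to Taylor matching is a classical principle [9, 10]. Nonuniqueness in fitting Lotka–Volterra trajectories to a few points is studied in [11].

For Gaussian mixtures, Pearson [12] found two meaningful solutions of his equations with two components. Améndola, Faugère and Sturmfels [13] counted the complex solutions with three. Our construction separates scales, as in Viro's patchworking [14]. It also uses Hermite zeros and formally negative variances, which appear in [15] for a different moment problem.

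Our main contribution is to determine the worst-case number of traps up to an exponential factor. Put
$$
N_1=2,\qquad N_n=\prod_{i=1}^n\Big\lfloor\frac{3i-1}2\Big\rfloor\ge\Big(\frac54\Big)^{n-2}n!\quad(n\ge2).
$$
**An open set of true parameters has $N_n-1$ disjoint strong traps on $[0,1]$ (Theorem 8). Almost every true parameter has at most $32\cdot5000^n\,n!$ disjoint traps on any window (Theorem 9).** The ingredients that appear to be new are a comparison of residuals valid at all times simultaneously (Theorem 1) and a factorial lower bound for Pearson's equations (Theorem 4).

## 2. General approach

In this section $u(\tau,\xi)$ may be any real analytic scalar output with $m$ parameters. Its initial Taylor coefficients define the map
$$
J(\xi)=\Big(\tfrac1{j!}\,\partial_\tau^ju(0,\xi)\Big)_{j=0}^{m-1}\in\mathbb R^m .
$$
Points with the same value of $J$ are called *twins*. A point is *regular* if $J'$ is invertible there.

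Likewise, a solution of a square system of equations is regular if its Jacobian is invertible. We repeatedly use that regular solutions persist, and remain regular, under perturbations that are locally small in $C^1$.

Around a regular twin we now construct a region in which each boundary point is outperformed by an interior point at all times at once.

**Theorem 1.** *Let $\tilde\xi$ be a regular twin of $\zeta$. There are arbitrarily small compact neighbourhoods $K$ of $\tilde\xi$, each with a number $T_0>0$ and a neighbourhood $W$ of $\zeta$, such that the following holds. For every true parameter $\xi^*\in W$ and every $\xi\in\partial K$, some $\hat\xi\in\operatorname{int}K$ satisfies*
$$
r(\tau,\hat\xi)=\kappa(\tau)\,r(\tau,\xi),\qquad 0<\kappa(\tau)<\tfrac12,\qquad 0\le\tau\le T_0. \tag{3}
$$

*Proof.* Use $x=J(\xi)-J(\zeta)$ as coordinates near $\tilde\xi$, and let $K$ be a small closed ball centred at $x=0$. Displaying the true parameter as a third argument, we have
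$$
r(\tau,x,\zeta)=\sum_{j<m}x_j\tau^j+O(\tau^m). \tag{4}
$$
Fix $x^0\in\partial K$, and let $k$ be the first index with $x^0_k\ne0$. The Weierstrass preparation theorem gives an analytic factorization near $(0,x^0,\zeta)$,
$$
r(\tau,x,\xi^*)=E(\tau,x,\xi^*)\,P(\tau,x,\xi^*).
$$
Here $P$ is a monic polynomial of degree $k$ in $\tau$, with $P(\tau,x^0,\zeta)=\tau^k$, and $E(0,x^0,\zeta)=x_k^0$.

Introduce a second point $\hat x$ near $x^0/3$. The Weierstrass division theorem gives analytic functions $Q$ and $R_j$ with
$$
r(\tau,\hat x,\xi^*)=Q(\tau,x,\hat x,\xi^*)\,P(\tau,x,\xi^*)+\sum_{j<k}R_j(x,\hat x,\xi^*)\,\tau^j .
$$
For $(x,\xi^*)=(x^0,\zeta)$, comparison with (4) shows that $R_j=\hat x_j$ and $Q|_{\tau=0}=\hat x_k$.

Keep $\hat x_j=x^0_j/3$ for $j\ge k$. By the implicit function theorem, the equations $R_0=\dots=R_{k-1}=0$ determine the other coordinates of $\hat x$ as continuous functions of $(x,\xi^*)$, with $\hat x(x^0,\zeta)=x^0/3$. For $k=0$ there is nothing to solve.

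The identity in (3) now holds with $\kappa=Q/E$. This function is continuous and equals $1/3$ at $(0,x^0,\zeta)$. On a product neighbourhood of that point, we therefore have $0<\kappa<1/2$ and $\hat x\in\operatorname{int}K$. Finitely many of the resulting neighbourhoods in $x$ cover $\partial K$, which gives a common $T_0$ and $W$. ∎

Relation (3) implies $\mathcal L(\hat\xi)\le\mathcal L(\xi)$ for every admissible loss, and $\mathcal L_\sigma(\hat\xi)\le\mathcal L_\sigma(\xi)/4$. So if $K$ contains no exact fit, it is a strong trap for every $T\le T_0$.

## 3. The case of a single predator

Let $n=1$, so that $m=5$. Along a solution, put
$$\ell=\log u,\qquad \alpha=a-v,\qquad p=du,\qquad g=p-c.$$
At any fixed time, the values $(\ell,\alpha,v,g,p)$ determine $\xi$ and are analytic coordinates on $\Omega$. From $\dot v=-\dot\alpha=vg$ and $\dot p=\dot g=p\alpha$ we obtain
$$
\ell'=\alpha,\quad \ell''=-vg,\quad \ell'''=-v(g^2+p\alpha),\quad \ell''''=-v(g^3+3gp\alpha+p\alpha^2-pvg). \tag{5}
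$$
The derivatives of $\ell$ and of $u$ up to a given order determine each other diffeomorphically, so we may work with either.

**Proposition 2.** *The points*
$$
(u_0,a,q,c,d)=\big(1,\tfrac{11}{10},\tfrac1{10},10,20\big)\quad\text{and}\quad\big(1,\tfrac98,\tfrac18,24,32\big)
$$
*are regular twins.*

*Proof.* At time zero both have $\ell=0$, $\alpha=1$ and $vg=1$. Under these conditions, (5) gives
$$(-\ell''',-\ell'''')=(g+p/g,\ g^2+3p).$$
This equals $(12,160)$ both at $(g,p)=(10,20)$ and at $(g,p)=(8,32)$. In the coordinates $(\ell,\alpha,vg,g,p)$ the Jacobian is block triangular. Its only nontrivial block has determinant $1-3p/g^2$, which equals $2/5$ and $-1/2$, respectively. ∎

The two twins predict different equilibrium prey levels $c/d$, namely $1/2$ and $3/4$. We show in Section 4 that they give rise to a trap. With one predator, however, traps disappear as soon as the window contains a peak or a trough of the data.

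**Proposition 3.** *Let $n=1$, let $y$ be nonconstant, and suppose that $\dot y(t_1)=0$ for some $t_1\in(0,T)$. Let $K\subset\mathcal S\setminus\{\xi^*\}$ be compact. If $\sigma$ is uniform on $[t_1-\varepsilon,t_1+\varepsilon]$ and $\varepsilon$ is small enough, then $\mathcal L_\sigma$ has no critical point in $K$. In particular, there are no traps.*

*Proof.* Let $r_j(\xi)$ be the Taylor coefficients of the residual at $t_1$. Fix $\xi^0\in K$, and let $k$ be the order of vanishing of $r(\cdot,\xi^0)$ there. We claim that $k\le4$ and that $(r_0,\dots,r_k)$ is a submersion at $\xi^0$.

For $k\le2$ this follows from (5) and $v>0$. Otherwise $\xi^0$ and $\xi^*$ share the values $\alpha=0$ and $vg$ at $t_1$, and $vg\neq0$ because $y$ is nonconstant. For $\alpha=0$,
$$(\ell'',\ell''',\ell'''')=(-vg,\,-vg^2,\,-vg^3+pv^2g).$$
These three values determine $(v,g,p)$, with Jacobian determinant $v^3g^3\ne0$. Since $\xi^0\ne\xi^*$, the claim follows.

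Near $\xi^0$ we can therefore choose a bounded vector field $X$ with $r_j'X=r_j$ for $j\le k$. Then $\partial_\xi r\cdot X=r+O(|\tau-t_1|^{k+1})$. Moreover, $r_k$ is bounded away from zero near $\xi^0$. Rescaling the interval and using the equivalence of norms on polynomials of degree at most $k$, we get $\|r\|\ge \varepsilon^k/C$ in $L^2(\sigma)$. Hence, for small $\varepsilon$,
$$\mathcal L_\sigma'X\ge2\|r\|\big(\|r\|-C\varepsilon^{k+1}\big)>0$$
on a neighbourhood of $\xi^0$ that does not depend on $\varepsilon$. Compactness of $K$ proves the first assertion. On a trap, $\mathcal L_\sigma$ would be positive and would have an interior minimum by (2). ∎

The prey data in [1] oscillate, so they fall under this favourable case.

## 4. The case of multiple predators

### 4.1. Pearson's equations

Writing $U(t)=\int_0^tu$, we have $v_i=q_i\exp(d_iU-c_it)$. If $u$ is nearly linear and increasing, then $v_i$ is nearly a multiple of a Gaussian moment generating function. This leads us to
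$$
G_z(t)=\sum_{i=1}^n w_i\exp\big(\mu_it+s_it^2/2\big),\qquad z=(w_i,\mu_i,s_i)_{i=1}^n .
$$
Pearson's equations prescribe the moments $G_z^{(j)}(0)$ for $0\le j<3n$.

**Theorem 4.** *For each $n$ there is a polynomial $f$ of degree less than $3n$ such that*
$$G_z(t)=f(t)+O(t^{3n}) \tag{6}$$
*has at least $\prod_{i=1}^n\lfloor(3i-1)/2\rfloor$ regular real solutions with $w_i>0$ and $0<s_1<\dots<s_n$.*

*Proof.* Multiplying (6) by $e^{St^2/2}$ adds $S$ to every $s_i$ and preserves regularity. After renumbering, it thus suffices to find solutions with $0>s_1>\dots>s_n$. We use induction, starting from the empty system for $n=0$.

Let $H_j(\mu,s)$ be the $j$th derivative of $\exp(\mu t+st^2/2)$ at $t=0$. Then
$$
H_{j+1}=\mu H_j+jsH_{j-1},\qquad\partial_\mu H_j=jH_{j-1},\qquad H_j(\lambda\mu,\lambda^2s)=\lambda^jH_j(\mu,s).
$$
Also, $H_j(\cdot,-1)$ is the monic Hermite polynomial $\mathrm{He}_j$, which has $j$ simple real zeros.

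Put $k=3n-3$, and first consider three equations for a single component:
$$
(wH_k,\ wH_{k+1},\ wH_{k+2})=(1,\,0,\,-(k+1))=:(\beta_k,\beta_{k+1},\beta_{k+2}). \tag{7}
$$
By the recurrence, they are equivalent to
$$s=-1,\qquad \mathrm{He}_{k+1}(\mu)=0,\qquad w=1/\mathrm{He}_k(\mu).$$
The sign of $\mathrm{He}_k=\mathrm{He}_{k+1}'/(k+1)$ alternates along the zeros of $\mathrm{He}_{k+1}$ and is positive at the largest one. Hence $\lceil(k+1)/2\rceil=\lfloor(3n-1)/2\rfloor$ solutions have $w>0$.

These solutions are regular. Indeed, let $(\delta w,\delta\mu,\delta s)$ lie in the kernel of the Jacobian. Differentiating the recurrence gives $\delta s=0$. The second equation then gives $(k+1)\delta\mu=0$, and the first gives $\delta w=0$.

Let $\bar z$ denote the first $n-1$ components, and let $f_0,\dots,f_{k-1}$ be the moments supplied by the induction hypothesis. Write the last component as $(\lambda^{1/2-k}w,\lambda\mu,\lambda^2s)$. Prescribe the moments $f_j$ for $j<k$, and $\lambda^{j-k+1/2}\beta_j$ for $k\le j\le k+2$. The equations become
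$$
\begin{aligned}
G_{\bar z}^{(j)}(0)+\lambda^{j-k+1/2}\,wH_j(\mu,s)&=f_j, && j<k,\\
\lambda^{k-j-1/2}\,G_{\bar z}^{(j)}(0)+wH_j(\mu,s)&=\beta_j, && k\le j\le k+2.
\end{aligned}
$$
Every displayed exponent of $\lambda$ is negative. As $\lambda\to\infty$, the system decouples into the previous system and (7). Thus every pair of their regular solutions persists for one sufficiently large $\lambda$. The last variance is asymptotic to $-\lambda^2$, so the required ordering holds. ∎

### 4.2. From mixtures to twins

Define
$$A(t,Z,\xi)=a-\sum_iq_i\exp(d_iZ-c_it),$$
so that $\dot u=uA(t,U,\xi)$. For the moment, let $y$ be any positive analytic function near zero, and put $Y(t)=\int_0^ty$. Substituting the data into the equation gives the defect
$$
e(t,\xi)=u_0-y(t)+\int_0^ty(\tau)A(\tau,Y(\tau),\xi)\,d\tau .
$$
Let $\mathbf e(\xi)$ and $\mathbf r(\xi)$ consist of the first $m$ Taylor coefficients of $e$ and $r$ at zero. Let $\|\cdot\|_\varepsilon$ be the $L^2$ norm for the uniform probability measure on $[0,\varepsilon]$.

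**Proposition 5.** *The maps $\mathbf e$ and $\mathbf r$ have the same zeros and the same regular zeros. Moreover, $\|r-e\|_\varepsilon\le C\varepsilon\|r\|_\varepsilon$ for small $\varepsilon$, uniformly on compact subsets of $\Omega$.*

*Proof.* Write $A(t,U,\xi)-A(t,Y,\xi)=B(t,\xi)(U-Y)$, where
$$B=\int_0^1\partial_ZA\big(t,Y+\theta(U-Y),\xi\big)\,d\theta$$
is analytic. Then
$$
r(t)-e(t)=\int_0^t\Big(A(\tau,U(\tau),\xi)\,r(\tau)+y(\tau)B(\tau,\xi)\int_0^\tau r\Big)d\tau .
$$
The estimate follows by the Cauchy–Schwarz inequality. Comparing coefficients gives $\mathbf e=\Lambda(\xi)\mathbf r$, where $\Lambda$ is analytic and lower triangular with unit diagonal. This proves the first assertion. ∎

Differentiating $e$ in time, we see that $\mathbf r(\xi)=0$ is equivalent to
$$
u_0=y(0),\qquad A(t,Y(t),\xi)=\dot y(t)/y(t)+O(t^{3n+1}), \tag{8}
$$
and that regular solutions correspond to each other.

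**Proposition 6.** *The space $\mathcal S$ contains $N_n$ distinct regular points with a common value of $J$.*

*Proof.* For $n=1$ this is Proposition 2. For $n\ge2$, take $f$ from Theorem 4. We first add an unknown $\beta$ and one equation:
$$
\beta(-M)^{-3n}e^{-Mt}+G_z(t)=f(t)+O(t^{3n+1}).
$$
As $M\to\infty$, this system tends to (6) together with $\beta+G_z^{(3n)}(0)=0$. It therefore has $N_n$ regular solutions for some large $M$, which we fix. Multiply by $e^{Mt}$ and absorb $M$ into the $\mu_i$. With $F=e^{Mt}f$, we obtain $N_n$ regular solutions $(b,z)$ of
$$
b+G_z(t)=F(t)+O(t^{3n+1}), \tag{9}
$$
all with $w_i>0$ and $0<s_1<\dots<s_n$.

For $\delta>0$, take
$$y(t)=\exp\Big(\delta t-\delta^2\int_0^tF\Big)$$
and substitute
$$
u_0=1,\qquad a=\delta-\delta^2b,\qquad q_i=\delta^2w_i,\qquad d_i=s_i/\delta,\qquad c_i=s_i/\delta-\mu_i .
$$
Then (8) becomes
$$
b+\sum_iw_i\exp\Big(\mu_it+s_i\,\frac{Y(t)-t}{\delta}\Big)=F(t)+O(t^{3n+1}).
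$$
The function $(Y(t)-t)/\delta$ extends analytically to $\delta=0$, where it equals $t^2/2$. So the $N_n$ regular solutions of (9) persist for small $\delta$. The corresponding parameters are positive and lie in $\mathcal S$. For each of them, $J$ consists of the first $m$ Taylor coefficients of $y$. ∎

### 4.3. The lower bound

We must still rule out that twins produce the same trajectory. The proof uses Volterra's classical Lyapunov function.

**Proposition 7.** *For almost every $\xi^*\in\mathcal S$, the only exact fit in $\mathcal S$ is $\xi^*$.*

*Proof.* Write $\xi^*=(u_0,a,q,c,d)$. Outside a null set, $\rho=\min_ic_i/d_i$ is attained at a single index $k$. Put $Z=Y-\rho t$ and $\nu_i=c_i-\rho d_i$. Then $v_i=q_ie^{d_iZ-\nu_it}$, where $\nu_k=0$ and all other $\nu_i$ are positive. We have
$$
\frac d{dt}\Big(y-\rho\log y+\sum_i\frac{v_i}{d_i}-aZ\Big)=-\sum_i\frac{\nu_iv_i}{d_i}\le0 .
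$$
The functions $y-\rho\log y$ and $q_ke^{d_kZ}/d_k-aZ$ are coercive in $\log y$ and $Z$, respectively. Hence $\log y$, $Z$ and all $v_i$ are bounded on $[0,\infty)$.

Suppose that $\xi\ne\xi^*$ is an exact fit. By analyticity, $A(t,Y,\xi)=A(t,Y,\xi^*)$ for all $t\ge0$. This gives a nontrivial relation
$$\sum_j\gamma_je^{\lambda_jZ(t)-\omega_jt}=0$$
with distinct pairs $(\lambda_j,\omega_j)$ and nonzero $\gamma_j$. Multiplying by $e^{t\min_j\omega_j}$ shows that $\varphi(Z(t))\to0$ for a nonzero exponential sum $\varphi$. The limit points of $Z$ form a connected set of zeros of $\varphi$, so $Z$ converges.

Since $\ddot Z=\dot y$ is bounded, it follows that $y-\rho=\dot Z\to0$. Next, $(\log y)'=a-\sum v_i$ converges, and its limit must be zero. Thus
$$
(y(t),v_k(t))\to(\rho,a). \tag{10}
$$

It remains to show that the Borel set $\mathcal B$ of parameters satisfying (10) is null. Fix $(a,q,c,d)$ and consider the nonautonomous planar system
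$$
\dot Z=e^{\ell}-\rho,\qquad\dot\ell=a-\sum_iq_ie^{d_iZ-\nu_it}.
$$
Its solution from $(Z_0,\log u_0)$ represents (1) at the parameter $\Theta_{Z_0}\xi^*$, obtained by replacing each $q_i$ with $q_ie^{d_iZ_0}$. This parameter belongs to $\mathcal B$ exactly when the planar solution tends to $(d_k^{-1}\log(a/q_k),\log\rho)$.

The planar flow preserves area. So the initial points whose solutions stay within distance $\varepsilon$ of this limit after time $t$ have area at most $\pi\varepsilon^2$. These sets increase with $t$, and $\varepsilon$ is arbitrary. Hence the solutions with this limit start from a set of area zero.

By Fubini's theorem, $\{(Z_0,\xi^*):\Theta_{Z_0}\xi^*\in\mathcal B\}$ is null, and so $\Theta_{Z_0}^{-1}\mathcal B$ is null for some $Z_0$. Since $\Theta_{Z_0}$ is a linear isomorphism, $\mathcal B$ is null. ∎

**Theorem 8.** *For every $n\ge1$ there are a nonempty open set $W\subset\mathcal S$ and $N_n-1$ pairwise disjoint compact sets that are strong traps for every $\xi^*\in W$ and every $0<T\le1$. If the support of $\sigma$ has more than $m$ points, every admissible loss is positive on these sets, while it vanishes at $\xi^*$.*

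*Proof.* By Proposition 6, $J$ has analytic local inverses $\psi_1,\dots,\psi_{N_n}$ on a common open ball $D$, with disjoint images in $\mathcal S$. Put $\Phi_l(x)=\partial_\tau^mu(0,\psi_l(x))$.

Shifting time in (1) only changes the initial state. Therefore the output of each parameter in $\psi_l(D)$ satisfies, for small times,
$$
u^{(m)}=\Phi_l\big(u,\dot u,\dots,u^{(m-1)}/(m-1)!\big).
$$
Suppose that $\Phi_l\equiv\Phi_1$ for some $l\ne1$. Uniqueness for this equation would make $\psi_l(x)$ an exact fit to the output of $\psi_1(x)$ for all $x\in D$, contradicting Proposition 7. By analyticity, we can thus fix $x\in D$ with $\Phi_l(x)\ne\Phi_1(x)$ for every $l\ge2$.

Apply Theorem 1 to $\zeta=\psi_1(x)$ and each $\tilde\xi=\psi_l(x)$, $l\ge2$. Choose the sets $K_l\subset\psi_l(D)$, and then a common $T_0$ and $W$, so small that $\partial_\tau^mr\ne0$ on $[0,T_0]\times K_l$ for all $\xi^*\in W$. By Rolle's theorem, each of these residuals has at most $m$ zeros in $[0,T_0]$. This excludes exact fits and proves the positivity assertion. By (3), each $K_l$ is a strong trap for $T\le T_0$.

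Finally, multiplying $a,q,c,d$ by $T_0$ replaces $u(\tau)$ with $u(T_0\tau)$. Applying this map to $W$ and the $K_l$ makes $T_0=1$. ∎

### 4.4. The upper bound

We use the two-homogeneous Bézout theorem [16] in the following form. Consider $m_1+m_2$ polynomial equations in two groups of $m_1$ and $m_2$ variables. If each has degree at most $D_1$ in the first group and at most $D_2$ in the second, then there are at most
$$\binom{m_1+m_2}{m_1}D_1^{m_1}D_2^{m_2}$$
regular complex solutions.

**Theorem 9.** *For almost every $\xi^*\in\mathcal S$ and every $T>0$, any family of pairwise disjoint traps has at most $32\cdot5000^n\,n!$ members.*

*Proof.* By Proposition 6, the analytic function $\det J'$ is not identically zero on $\Omega$. Hence $J$ is a local diffeomorphism outside a null set, and preimages of null sets are null. By Sard's theorem, $J(\xi^*)$ is a regular value of $J$ for almost every $\xi^*$. Fix such a $\xi^*$. By Proposition 5, all zeros of $\mathbf e$ in $\Omega$ are regular.

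Take $N<\infty$ disjoint traps. Permuting the predators gives $n!\,N$ disjoint compact subsets of $\Omega$ satisfying (2). The components $e_j$ of $\mathbf e$ are affine in the $n+2$ variables $(u_0,a,q)$. They are polynomials of degree at most $3n$ in the $2n$ variables $(c,d)$. Thus at most
$$
B_n=\binom m{n+2}(3n)^{2n}
$$
of the sets contain a zero of $\mathbf e$.

On the remaining sets, $|\mathbf e|$ is bounded below. Put $P(\tau,\xi)=\sum_{j<m}e_j(\xi)\tau^j$. Uniformly on these sets and for small $\varepsilon$,
$$
\|P\|_\varepsilon\ge \varepsilon^{m-1}/C,\qquad\|e-P\|_\varepsilon\le C\varepsilon^m,\qquad\|r-e\|_\varepsilon\le C\varepsilon\|r\|_\varepsilon .
$$
Hence $\|P\|_\varepsilon/\|r\|_\varepsilon\to1$ uniformly. Apply (2) to the uniform measure on $[0,\varepsilon]$. For small $\varepsilon$, the single polynomial $\Gamma(\xi)=\|P(\cdot,\xi)\|_\varepsilon^2$ then satisfies
$$\min_K\Gamma<\min_{\partial K}\Gamma$$
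on every remaining set $K$.

Adding a small generic linear function preserves these finitely many inequalities. By Sard's theorem, it also makes all real critical points nondegenerate. Each remaining set contains one of them. The equations for a critical point have degrees at most $2$ and $6n$ in the two groups of variables, so at most $2^mB_n$ sets remain. Using $n^n\le e^nn!$, we conclude that
$$
n!\,N\le(1+2^m)B_n\le32\cdot576^n\,n^{2n}\le32\cdot5000^n\,(n!)^2 . \qquad∎
$$

The same counting applies to the moment problem.

**Corollary 10.** *Up to relabelling, the largest possible number of regular solutions of Pearson's equations with positive weights and variances is $n!\,e^{\Theta(n)}$.*

*Proof.* Theorem 4 gives the lower bound, after dividing the weights by $f(0)$. The equations are affine in the weights and have degree less than $3n$ in the other variables. A regular solution has distinct components, and hence $n!$ distinct relabellings. This gives the upper bound $\binom{3n}n(3n)^{2n}/n!\le(72e^2)^n\,n!$. ∎

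## 5. Application of the general theory

### 5.1. The case of random measures

The proposal in [1] is the iteration
$$\xi_{j+1}=\xi_j-\eta_j\nabla\mathcal L_{\sigma_j}(\xi_j),$$
where the $\sigma_j$ are random and their mean is approximately uniform. We assume only that the conditional mean of $\sigma_j$, given the past, is a fixed measure $\bar\sigma$ with more than $m$ points in its support.

Let $K$ be a trap from Theorem 8, and put $\mathcal L=\mathcal L_{\bar\sigma}$. By (2) and positivity, $\Delta=\min_{\partial K}\mathcal L-\min_K\mathcal L>0$. A standard supermartingale argument now applies.

**Proposition 11.** *There are $C,\bar\eta>0$, depending on the law of the measures only through $\bar\sigma$, such that for $\xi_0\in K$ and deterministic steps $0\le\eta_j\le\bar\eta$,*
$$
\mathbb P(\xi_j\notin K\text{ for some }j)\le\frac2\Delta\Big(\mathcal L(\xi_0)-\min_K\mathcal L+C\sum_j\eta_j^2\Big).
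$$

*Proof.* We may assume that $\sum\eta_j^2<\infty$. The gradient $\nabla\mathcal L_\sigma$ is linear in $\sigma$ and bounded on $K$, uniformly in $\sigma$. Choose $\bar\eta$ so that all steps from $K$ stay in a fixed compact subset of $\mathcal S$. For $\xi_j\in K$, Taylor's formula gives
$$\mathbb E[\mathcal L(\xi_{j+1})\mid\text{past}]\le\mathcal L(\xi_j)+C\eta_j^2.$$

Let $\nu$ be the first index with $\xi_\nu\notin K$. The last step crosses $\partial K$, so after decreasing $\bar\eta$ we have $\mathcal L(\xi_\nu)\ge\min_K\mathcal L+\Delta/2$. Consequently,
$$
\mathcal L(\xi_{\min(j,\nu)})-\min_K\mathcal L+C\sum_{i\ge j}\eta_i^2
$$
is a nonnegative supermartingale that reaches $\Delta/2$ whenever $\nu<\infty$. The maximal inequality proves the claim. ∎

For example, take $\eta_j=\eta/(j+1)$ with $\eta$ small. Each trap then contains an open set of starting points from which the iteration stays in it forever with probability at least $0.99$.

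### 5.2. The case of adaptive measures

For the Gauss–Newton method, neither a fixed mean nor small steps are needed. Its update is $\xi\mapsto\xi-\eta\, s(\xi,\sigma)$, where $0\le\eta\le1$ and
$$
s(\xi,\sigma)=\operatorname*{arg\,min}_{s\in\mathbb R^m}\int\big(r(\tau,\xi)-\partial_\xi u(\tau,\xi)\,s\big)^2d\sigma(\tau).
$$
We require at least $m$ points in the support of $\sigma$, since otherwise the minimizer is not unique.

**Theorem 12.** *Let $\tilde\xi$ be a regular twin of $\zeta$. For every sufficiently small closed ball $B$ centred at $\tilde\xi$, there are $T_0>0$ and a neighbourhood $W$ of $\zeta$ with the following property. For every $\xi^*\in W$, every Gauss–Newton update with a measure on $[0,T_0]$ is well defined on $B$ and maps $B$ into itself.*

*Proof.* For $\tau_0,\dots,\tau_{m-1}\in[-T_0,T_0]$, let $M$ be the matrix with rows $\partial_\tau^j\partial_\xi u(\tau_j,\xi)/j!$. Let $b$ be the vector with entries $\partial_\tau^jr(\tau_j,\xi)/j!$. As $T_0\to0$ and $\xi^*\to\zeta$, we have $M\to J'(\xi)$ and $b\to J(\xi)-J(\tilde\xi)$, uniformly on $B$. Also,
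$$J'(\xi)^{-1}\big(J(\xi)-J(\tilde\xi)\big)=\xi-\tilde\xi+O(|\xi-\tilde\xi|^2).$$
If the radius $\varrho$ of $B$ is small, we can therefore choose $T_0$ and $W$ so that $M$ is always invertible and
$$
|M^{-1}b-(\xi-\tilde\xi)|\le\varrho\qquad(\xi\in B). \tag{11}
$$

By Rolle's theorem, if a function has $m$ zeros counted with multiplicity, then each of its derivatives of order less than $m$ has a zero. Invertibility of $M$ thus implies that $\partial_\xi u(\cdot,\xi)s$ has at most $m-1$ such zeros in $[-T_0,T_0]$ for $s\ne0$. In particular, $s(\xi,\sigma)$ is unique.

The function $f=r-\partial_\xi u\,s(\xi,\sigma)$ is orthogonal in $L^2(\sigma)$ to every $\partial_\xi u\,s$. Suppose that it has fewer than $m$ zeros in $[0,T_0]$. Choose a nonzero $g=\partial_\xi u\,s$ that vanishes at the sign changes of $f$ in $(0,T_0)$ and at further points of $[-T_0,0)$, at $m-1$ points in all. These are the only zeros of $g$, and they are simple. So $fg$ has one strict sign on $[0,T_0]$ away from the zeros of $f$. These zeros cannot exhaust the support of $\sigma$, which contradicts orthogonality.

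Thus $f$ has at least $m$ zeros, and Rolle's theorem gives times $\tau_j$ for which $M\,s(\xi,\sigma)=b$. By (11),
$$
|\xi-\eta\, s(\xi,\sigma)-\tilde\xi|\le(1-\eta)|\xi-\tilde\xi|+\eta\varrho\le\varrho . \qquad∎
$$

Applied to the twins in the proof of Theorem 8, this gives $N_n-1$ disjoint balls without exact fits. On a sufficiently short window, no sequence of measures lets the Gauss–Newton iteration leave them, even if it is chosen with knowledge of $\xi^*$.

## 6. Scope of the results

The local success observed in [1] cannot be turned into a global guarantee by choosing the measure and the error function, already for the Lotka–Volterra model considered there.

The examples use windows that are short relative to the dynamics; on $[0,1]$, this means small rates. Each constructed trap stays a fixed distance from the truth as $T\to0$, while a twin has residual $O(T^m)$. The traps thus obstruct recovery of the parameters, although they contain good approximate fits. Proposition 3 shows that some restriction on the window is necessary for $n=1$.

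We do not treat methods that enlarge the search space, such as multiple shooting, or losses that penalize the parameters or the hidden components. Section 5 also leaves open plain gradient descent with large steps or with a changing mean measure. Finally, we have not determined the optimal exponential factor multiplying $n!$.
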